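\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cat}{Cat}

\begin{document}

\title[Dimension monotonicity in higher convex orders]{Dimension monotonicity of complex Gaussian spectra in higher convex orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60B20; Secondary 60E15, 15B52, 33C45}
\keywords{Complex Gaussian matrices, average singular value, dimension monotonicity, higher convex orders, Peano kernel, genus expansion}

\begin{abstract}
Let $G_d$ be a $d\times d$ standard complex Gaussian matrix. The expected average singular value of $G_d/\sqrt d$ is known to decrease with $d$. We show that the only property of the square root needed for this is the convexity of its derivative. If $f'$ is convex, and $f$ is integrable at zero and of polynomial growth, then the decrement of $d^{-1}\mathbb E\tr f(G_dG_d^*/d)$ is the integral of $f'''$ against an explicit positive kernel. Convexity of $f'$ is also necessary if monotonicity is required for all positive shifts and dilations of the spectrum. We bound the kernel in every dimension by its Bessel limit, and find that the mean spectral law is at Zolotarev distance $\zeta_3=1/(6d^2)$ from the Marchenko--Pastur law. For concave $f$, monotonicity extends to rectangular matrices with a fixed excess of columns. For the Hermitian part of $G_d$ we prove monotonicity when $f''$ is convex and $f$ has polynomial growth, together with a Lagrange formula for every remainder of the genus expansion of a smooth test function.
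\end{abstract}

\maketitle

\section{Introduction}

\subsection{Spectral averages of a complex Gaussian matrix}

Let $G_d$ be a $d\times d$ matrix whose entries are independent with density $\pi^{-1}e^{-|z|^2}$ on $\mathbb C$. Call $f\colon(0,\infty)\to\mathbb R$ \emph{admissible} if it is continuous, integrable on $(0,1)$, and of at most polynomial growth at infinity. For such $f$, set
\begin{equation}
A_d(f):=\frac1d\,\mathbb E\tr f\!\left(\frac{G_dG_d^*}{d}\right),
\qquad
\Delta_d(f):=A_d(f)-A_{d+1}(f).
\end{equation}
The corresponding Marchenko--Pastur average is
\[
A_\infty(f):=\frac1{2\pi}\int_0^4 f(x)\sqrt{\frac{4-x}{x}}\,dx .
\]

The choice $f(x)=\sqrt x$ gives the expected average singular value $\alpha_{\mathbb C}(d)$. Its square is the approximation ratio obtained by Bandeira, Kennedy, and Singer for the little Grothendieck problem over the unitary group \cite{BKS}. They conjectured that it decreases with $d$. Hutn\'{\i}k proved this \cite{HutnikI}, and Abreu and Patil \cite{AP} enclosed the decrement between two explicit bounds, both asymptotic to $(\log d)/(8\pi d^3)$. The sign of $\Delta_d(x^s)$ is now known for every $s>0$: it is that of $(s-1)(s-2)$ \cite{BD,HutnikI}.

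We ask which property of the square root is responsible for the monotonicity. Equivalently, in what sense are the mean spectral laws of consecutive dimensions ordered? The first moments are
\begin{equation}
A_d(x)=1,\qquad A_d(x^2)=2,\qquad A_d(x^3)=5+d^{-2}.
\label{eq:moments}
\end{equation}
Distinct laws with the same mean and variance are comparable neither in the stochastic order nor in the convex order. It is therefore not enough that the square root is increasing, or that it is concave. We prove that the laws are comparable in the next order of this hierarchy.

\subsection{Monotonicity for functions with a convex derivative}

A function $f$ is \emph{$3$-convex} if it is differentiable and $f'$ is convex. The right derivative $f''$ of $f'$ is then nondecreasing. It defines a nonnegative measure $df''$, which equals $f'''(t)\,dt$ when $f$ is smooth. Throughout, we write
\[
N:=d(d+1),\qquad w(u):=\frac{(1-|u|)^3}{6},\qquad \chi_k(x):=e^{-x/2}L^{(1)}_{k-1}(x),
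\]
where $L_j^{(a)}$ is the generalized Laguerre polynomial. For $t>0$, define
\begin{equation}
K_d(t):=Nt^4\sum_{k=1}^d\int_{-1}^1\frac{w(u)}{(k+u)^5}\,
\chi_k\!\left(\frac{Nt}{k+u}\right)^{2}du\;>\;0 .
\label{eq:K}
\end{equation}

\begin{theorem}
\label{thm:main}
For every $d\ge1$ and every admissible $3$-convex function $f$,
\begin{equation}
\Delta_d(f)=\int_0^\infty K_d(t)\,df''(t).
\label{eq:main}
\end{equation}
Unless $f$ is a polynomial of degree at most two, $A_d(f)$ therefore decreases strictly with $d$. Its limit is $A_\infty(f)\in[-\infty,\infty)$.

Conversely, suppose that $f$ is admissible and that, for some $d$, one has $\Delta_d\bigl(f(b+c\,\cdot)\bigr)\ge0$ for all $b,c>0$. Then $f$ is $3$-convex.
\end{theorem}

In the terminology of \cite{DLS}, the mean spectral laws decrease in the $3$-convex order. The sign rule for powers is the special case $f'''=s(s-1)(s-2)x^{s-3}$.

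The theorem cannot be obtained from that rule by superposition. A positive mixture of the functions $t^{s-3}$ is log-convex in $\log t$, whereas the third derivative of $1-e^{-t}$, for example, is strictly log-concave in $\log t$.

\subsection{Size of the decrement}

The next result describes the kernel on the scale $d^{-2}$ of the smallest eigenvalues and on the scale of the whole spectrum. Here $J_\nu$ denotes the Bessel function of the first kind.

\begin{theorem}
\label{thm:size}
\textup{(i)} For each $z>0$, the sequence $N^3K_d(z/N)$ increases strictly with $d$ to
\[
\mathcal K(z):=\frac12\int_0^z y\,J_1(2\sqrt y)^2\,dy .
\]
Moreover, for all $d\ge1$ and $t>0$,
\begin{equation}
0<K_d(t)<\frac16\min\left\{t^3,\ \frac{t^{3/2}}{d^{3/2}(d+1)^{3/2}}\right\}.
\label{eq:K-bound}
\end{equation}

\textup{(ii)} Let $f\in C^3(0,\infty)$ be admissible, with $f'''$ nonnegative and of at most polynomial growth at infinity. Then
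\begin{equation}
\lim_{d\to\infty}d^3\Delta_d(f)=\frac1{12\pi}\int_0^4t^{3/2}\sqrt{4-t}\,f'''(t)\,dt,
\label{eq:limit}
\end{equation}
whether the integral is finite or infinite.
\end{theorem}

Summation over the dimension gives the distance to the limit.

\begin{corollary}
\label{cor:level}
\textup{(i)} If $f\in C^3(0,\infty)$ has a bounded third derivative, then for each $d\ge1$ there is a $\xi>0$ such that
\begin{equation}
A_d(f)=A_\infty(f)+\frac{f'''(\xi)}{6d^2}.
\label{eq:mean-value}
\end{equation}

\textup{(ii)} If $f$ is admissible and $3$-convex, then for each $d\ge1$,
\begin{equation}
0\le A_d(f)-A_\infty(f)\le\frac1{12d^2}\int_0^\infty t^{3/2}\,df''(t).
\label{eq:level}
\end{equation}

\textup{(iii)} For $f$ as in Theorem~\ref{thm:size}\textup{(ii)}, one has $A_d(f)-A_\infty(f)=O(d^{-2})$ if and only if $\int_0^1t^{3/2}f'''(t)\,dt<\infty$.
\end{corollary}

The Zolotarev distance $\zeta_3$ between the mean spectral law and its limit is the supremum of $|A_d(f)-A_\infty(f)|$ over $f$ with $|f'''|\le1$. By (i) it equals $1/(6d^2)$, and it is attained at $f=x^3/6$.

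For the square root, $t^{3/2}f'''(t)=3/(8t)$. The average singular value thus just fails the criterion in (iii), in agreement with the logarithm in \cite{AP}.

\subsection{Rectangular matrices}

Let $G_{d,a}$ be a $d\times(d+a)$ standard complex Gaussian matrix, and set
\begin{equation}
A_{d,a}(f):=\frac1d\,\mathbb E\tr f\!\left(\frac{G_{d,a}G_{d,a}^*}{d+a}\right).
\end{equation}
This normalization keeps the mean eigenvalue equal to one. The definition extends to real $a\ge0$ through the Laguerre density \eqref{eq:rho} below.

\begin{theorem}
\label{thm:rect}
Let $a>0$ be real. If $f$ is admissible, concave, $3$-convex, and not affine, then $A_{d,a}(f)$ decreases strictly with $d$.
\end{theorem}

For $f=x^s$ with $0<s<1$, the results of \cite{BD,HutnikI} say that $(1+a/d)^sA_{d,a}(x^s)$ decreases. Theorem~\ref{thm:rect} removes the decreasing prefactor, so it is stronger even for the average singular value.

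\subsection{The Hermitian part and its genus expansion}

The matrix $X_d:=(G_d+G_d^*)/\sqrt{2d}$ belongs to the Gaussian unitary ensemble. Put
\[
B_d(f):=\frac1d\,\mathbb E\tr f(X_d)=\int_{\mathbb R}f(t)\,p_d(t)\,dt .
\]
Now three moments are independent of $d$, and $B_d(x^4)=2+d^{-2}$. This suggests an ordering by the fourth derivative.

Let $\mathcal F$ be the space of smooth real functions on $\mathbb R$ whose derivatives of all orders have at most polynomial growth. For $f\in\mathcal F$ there is an asymptotic expansion $B_d(f)\sim\sum_{j\ge0}\beta_j(f)d^{-2j}$, in which $\beta_0$ is the semicircle average \cite{EM,HT}. Denote its remainders by
\[
r_{d,m}(f):=B_d(f)-\sum_{j=0}^{m-1}\frac{\beta_j(f)}{d^{2j}} .
\]

\begin{theorem}
\label{thm:gue}
\textup{(i)} If $f\in C^2(\mathbb R)$ has at most polynomial growth and $f''$ is convex, then $B_{d+1}(f)\le B_d(f)$ for every $d\ge1$.

\textup{(ii)} For $f\in\mathcal F$ and all integers $d,m\ge1$, there is a $\xi\in\mathbb R$ such that
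\begin{equation}
r_{d,m}(f)=\frac{f^{(4m)}(\xi)}{4^m(2m+1)!\,d^{2m}} .
\label{eq:lagrange}
\end{equation}
If in addition $f^{(4m)}$ is nonnegative and not identically zero, then $d^{2m-2}r_{d,m}(f)$ is positive and strictly decreasing in $d$.
\end{theorem}

The monotonicity statements rest on a pointwise comparison of the densities.

\begin{proposition}
\label{prop:density}
For every $d\ge1$ and $t\in\mathbb R$,
\[
\frac{p_{d+1}(t)}{(d+1)^2}<\frac{p_d(t)}{d^2}.
\]
\end{proposition}

\subsection{Applications}

For $Z=G_d/\sqrt d$ and $\varepsilon\ge0$, consider the regularized polar factor $\mathcal P_\varepsilon(Z):=(ZZ^*+\varepsilon I)^{-1/2}Z$. Its normalized correlation with $Z$ is
\[
\frac1d\,\mathbb E\tr\bigl(\mathcal P_\varepsilon(Z)^*Z\bigr)
=A_d\!\left(\sqrt{x+\varepsilon}-\frac{\varepsilon}{\sqrt{x+\varepsilon}}\right).
\]
The function on the right has a positive third derivative. The correlation therefore decreases strictly with $d$ for every $\varepsilon$, and the case $\varepsilon=0$ is the conjecture of \cite{BKS}.

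Theorem~\ref{thm:main} also applies to every Bernstein function, and to functions that see only part of the spectrum. For example, \eqref{eq:level} gives, for all $d\ge1$ and $\tau>0$,
\begin{align*}
0&<A_\infty(e^{-\tau x})-A_d(e^{-\tau x})\le\frac{\sqrt{\pi\tau}}{16d^2},\\
0&<A_d\bigl((x-\tau)_+^2\bigr)-A_\infty\bigl((x-\tau)_+^2\bigr)\le\frac{\tau^{3/2}}{6d^2},\\
0&<A_d\bigl(\log(1+\tau x)\bigr)-A_\infty\bigl(\log(1+\tau x)\bigr)\le\frac{\pi\sqrt\tau}{16d^2}.
\end{align*}
In the last line, $A_d$ is the ergodic capacity per antenna of a $d\times d$ Rayleigh channel at signal-to-noise ratio $\tau$.

\subsection{Related work}

The closest results are those of Baslingker and Dan \cite[Theorem~1.1]{BD} and Hutn\'{\i}k \cite{HutnikI}, which concern the powers $x^s$. Like \cite{AP}, they start from a dimension recurrence of Cunden, Mezzadri, O'Connell, and Simm \cite{CMOS}, and so do we. Abreu and Patil use it to compute the increments of $N^{3/2}\Delta_d(\sqrt x)$. Hutn\'{\i}k sums the corresponding identity for all $s>0$ and writes its source term as a fourth-order Taylor remainder \cite[Proposition~2.1 and Lemma~2.2]{HutnikI}. Our formulas \eqref{eq:casoratian} and \eqref{eq:bracket} reduce to his when $a=0$, and his Theorem~4.2 contains \eqref{eq:limit} for positive powers.

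The additional step here is to absorb one factor of that remainder into the derivative of the eigenvalue density. What is left is the Mellin transform of a positive function, which turns a statement about powers into an ordering of measures. The connection between higher convex orders and Zolotarev distances is standard; see \cite{BV}.

For the Hermitian ensemble, monotonicity of the even moments follows from the genus expansion \cite{HZ}. The operator $T$ of Section~\ref{sec:gue}, and the formula for the remainder in terms of $T$, are due to Haagerup and Thorbj{\o}rnsen \cite{HT}, who build on a differential equation of G\"otze and Tikhomirov \cite{GT}. We add a positivity property of $T$ and Proposition~\ref{prop:density}.

Chafa\"{\i}, Dadoun, and Youssef \cite{CDY} study the dimension monotonicity of a nonlinear functional of mean spectral laws, the penalized logarithmic energy. Average singular values of real matrices are treated in \cite{HutnikII}. The monotonicity in Theorem~\ref{thm:main} fails for real matrices: both $x^2$ and $-x^2$ are $3$-convex, and the second moment is then $2+1/d$. We do not treat rectangular matrices with a fixed aspect ratio.

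\subsection{Outline of the paper}

Section~\ref{sec:laguerre} computes the decrement of the truncated quadratics for every shape $a\ge0$. Section~\ref{sec:main} deduces Theorems~\ref{thm:main} and~\ref{thm:rect}. Sections~\ref{sec:size} and~\ref{sec:cor} prove Theorem~\ref{thm:size} and Corollary~\ref{cor:level}. Section~\ref{sec:gue}, which is independent of the others, proves Proposition~\ref{prop:density} and Theorem~\ref{thm:gue}.

\section{Laguerre densities: recurrence and Peano kernel}
\label{sec:laguerre}

Fix $a\ge0$. The expected eigenvalue density of $G_{k,a}G_{k,a}^*$, of total mass $k$, is \cite{Forrester}
\begin{equation}
\rho_k(x)=x^ae^{-x}\sum_{j=0}^{k-1}c_jL_j^{(a)}(x)^2,
\qquad c_j:=\frac{j!}{\Gamma(j+a+1)} .
\label{eq:rho}
\end{equation}
Thus $A_{d,a}(f)=d^{-1}\int_0^\infty f\bigl(x/(d+a)\bigr)\rho_d(x)\,dx$. Write
\[
\Delta_{d,a}:=A_{d,a}-A_{d+1,a},\qquad M:=(d+a)(d+a+1).
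\]

Let $Q_k(s):=\int_0^\infty x^s\rho_k(x)\,dx$ and $Q_0(s):=0$. We use the recurrence
\begin{equation}
Q_{k+1}(s)-2Q_k(s)+Q_{k-1}(s)=\frac{s(s+1)}{k(k+a)}\,Q_k(s),
\qquad k\ge1,\quad \Real s>0,
\label{eq:rec}
\end{equation}
from \cite[Theorem~4.4 and the remark following it]{CMOS}; see also \cite[(1.3)]{BD} and \cite[(2.1)]{HutnikI}. Together with $Q_1(s)=\Gamma(s+a+1)/\Gamma(a+1)$, it gives
\[
Q_k(1)=k(k+a),\qquad Q_k(2)=k(k+a)(2k+a),
\]
and $Q_k(3)=5k^4+k^2$ when $a=0$. This proves \eqref{eq:moments} and
\begin{equation}
\Delta_{d,a}(1)=\Delta_{d,a}(x)=0,\qquad \Delta_{d,a}(x^2)=-\frac aM .
\label{eq:low}
\end{equation}

\subsection{A sum of squares}

\begin{lemma}
\label{lem:squares}
The function $S_k(x):=a\rho_k(x)-x\rho_k'(x)$ is nonnegative on $(0,\infty)$ and has finitely many zeros. For $\Real s>0$,
\begin{equation}
\int_0^\infty x^sS_k(x)\,dx=(s+1+a)\,Q_k(s).
\label{eq:S-mellin}
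\end{equation}
If $a=0$, then $\rho_k'=-\chi_k^2$ and $S_k=x\chi_k^2$.
\end{lemma}

The case $a=0$ is the diagonal of the integral form of the Laguerre kernel used by Johnstone \cite{Johnstone}.

\begin{proof}
Put $\ell_j:=L_j^{(a+1)}$ and $\ell_{-1}:=0$. The classical relations $L_j^{(a)}=\ell_j-\ell_{j-1}$ and $(L_j^{(a)})'=-\ell_{j-1}$ give
\[
-\bigl(e^{-x}(L_j^{(a)})^2\bigr)'=e^{-x}(\ell_j^2-\ell_{j-1}^2).
\]
Since $S_k=-x^{a+1}(x^{-a}\rho_k)'$, summation by parts yields
\[
S_k=x^{a+1}e^{-x}\left\{c_{k-1}\ell_{k-1}^2+\sum_{j=0}^{k-2}(c_j-c_{j+1})\ell_j^2\right\}.
\]
Here $c_{j+1}/c_j=(j+1)/(j+a+1)\le1$, and $c_j=1$ for all $j$ when $a=0$. Formula \eqref{eq:S-mellin} is an integration by parts.
\end{proof}

\subsection{Summation of the recurrence}

Let $\Real s\ge3$ and $v_k:=k(k+a)^s$, so that $A_{k,a}(x^s)=Q_k(s)/v_k$. The sequence $D_k:=v_{k+1}Q_k-v_kQ_{k+1}$ satisfies $D_0=0$. By \eqref{eq:rec}, it also satisfies $D_k-D_{k-1}=Q_kq_k$, where
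\[
q_k(s):=v_{k+1}-2v_k+v_{k-1}-s(s+1)(k+a)^{s-1}.
\]
Since $v_dv_{d+1}=NM^s$, we obtain
\begin{equation}
\Delta_{d,a}(x^s)=\frac1{NM^s}\sum_{k=1}^dQ_k(s)\,q_k(s).
\label{eq:casoratian}
\end{equation}

Taylor's formula gives two expressions for a second difference:
\begin{align*}
g(y+1)-2g(y)+g(y-1)&=\int_{-1}^1(1-|u|)\,g''(y+u)\,du\\
&=g''(y)+\int_{-1}^1w(u)\,g^{(4)}(y+u)\,du .
\end{align*}
Put $y=k+a$, so that $v_k=y^{s+1}-ay^s$. Applying the second expression to $y^{s+1}$ and the first to $y^s$, we find
\begin{equation}
\frac{q_k(s)}{s(s-1)}=(s+1)(s-2)\int_{-1}^1w(u)(y+u)^{s-3}du-a\int_{-1}^1(1-|u|)(y+u)^{s-2}du .
\label{eq:bracket}
\end{equation}
To match \eqref{eq:S-mellin}, split $s+1$ as $(s+1+a)-a$. In the part with coefficient $-a$, integrate by parts using $w(\pm1)=0$. This gives
\begin{equation}
\frac{q_k(s)}{s(s-1)}=(s+1+a)(s-2)\int_{-1}^1w(u)(y+u)^{s-3}du-a\int_{-1}^1\widetilde w(u)(y+u)^{s-2}du ,
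\label{eq:bracket2}
\end{equation}
where $\widetilde w(u):=1-|u|-w'(u)$. Because $|w'(u)|=(1-|u|)^2/2$, the weight $\widetilde w$ is nonnegative.

\subsection{Identification of the kernel}

For $t>0$, define
\begin{align*}
K_{d,a}(t)&:=\frac MN\,t^3\sum_{k=1}^d\int_{-1}^1\frac{w(u)}{(k+a+u)^4}\,S_k\!\left(\frac{Mt}{k+a+u}\right)du,\\
H_{d,a}(t)&:=\frac MN\,t^2\sum_{k=1}^d\int_{-1}^1\frac{\widetilde w(u)}{(k+a+u)^3}\,\rho_k\!\left(\frac{Mt}{k+a+u}\right)du .
\end{align*}
Both functions are continuous, since $S_k$ and $\rho_k$ decay exponentially. By Lemma~\ref{lem:squares}, $K_{d,a}>0$ and $H_{d,a}\ge0$, and $K_{d,0}$ is the kernel $K_d$ of \eqref{eq:K}. Set
\[
P^+(t):=\tfrac12\Delta_{d,a}\bigl((x-t)_+^2\bigr),\qquad
P^-(t):=-\tfrac12\Delta_{d,a}\bigl((t-x)_+^2\bigr).
\]

\begin{proposition}
\label{prop:peano}
For every $t>0$,
\begin{equation}
P^-(t)=P^+(t)+\frac a{2M}=K_{d,a}(t)+a\int_0^tH_{d,a}(\tau)\,d\tau>0 .
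\label{eq:peano}
\end{equation}
\end{proposition}

\begin{proof}
The first equality follows from \eqref{eq:low}. For $\Real s\ge3$, the substitution $x=Mt/(k+a+u)$ and \eqref{eq:S-mellin} give the absolutely convergent integrals
\begin{align}
\int_0^\infty t^{s-3}K_{d,a}(t)\,dt&=\frac{s+1+a}{NM^s}\sum_{k=1}^dQ_k(s)\int_{-1}^1w(u)(k+a+u)^{s-3}du,
\label{eq:K-mellin}\\
\int_0^\infty t^{s-2}H_{d,a}(t)\,dt&=\frac1{NM^s}\sum_{k=1}^dQ_k(s)\int_{-1}^1\widetilde w(u)(k+a+u)^{s-2}du .\notag
\end{align}
Comparing with \eqref{eq:casoratian} and \eqref{eq:bracket2}, and using Fubini's theorem, we obtain
\[
\frac{\Delta_{d,a}(x^s)}{s(s-1)(s-2)}
=\int_0^\infty t^{s-3}\left\{K_{d,a}(t)-a\int_t^\infty H_{d,a}(\tau)\,d\tau\right\}dt .
\]
The left side also equals $\int_0^\infty t^{s-3}P^+(t)\,dt$, because
\[
\frac12\int_0^xt^{s-3}(x-t)^2\,dt=\frac{x^s}{s(s-1)(s-2)} .
\]
By uniqueness of the Mellin transform on the line $\Real s=4$, and by continuity, $P^+(t)$ equals the expression in braces. This proves \eqref{eq:peano} when $a=0$.

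When $a>0$, it shows that $P^-(t)-K_{d,a}(t)-a\int_0^tH_{d,a}$ is constant. Since $k+a+u\ge a$, we have $K_{d,a}(t)=O(t^3)$ and $H_{d,a}(t)=O(t^2)$ as $t\to0$. Also $P^-(t)\to0$, so the constant is zero.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:rect}}
\label{sec:main}

Let $f$ be admissible and $3$-convex. Taylor's formula at $1$ reads
\begin{equation}
f(x)=f_0(x)+\frac12\int_{(1,\infty)}(x-t)_+^2\,df''(t)-\frac12\int_{(0,1]}(t-x)_+^2\,df''(t),
\label{eq:taylor}
\end{equation}
where $f_0$ is a polynomial of degree at most two with $f_0''=f''(1)$. The first integral vanishes for $x\le1$ and the second for $x\ge1$. Each is therefore a nonnegative admissible function of $x$. Applying Tonelli's theorem in dimensions $d$ and $d+1$ separately, and using \eqref{eq:low}, we obtain
\begin{equation}
\Delta_{d,a}(f)=-\frac a{2M}f''(1)+\int_{(1,\infty)}P^+\,df''+\int_{(0,1]}P^-\,df'' .
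\label{eq:general}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
When $a=0$, Proposition~\ref{prop:peano} gives $P^+=P^-=K_d$, so \eqref{eq:general} is \eqref{eq:main}. Since $K_d>0$, the decrement vanishes only if $df''=0$.

The mean spectral law converges to the Marchenko--Pastur law together with all its moments. Hence $A_d((x-t)_+^2)$ decreases, and $A_d((t-x)_+^2)$ increases, to the corresponding value of $A_\infty$. Use dominated convergence for the first integral in \eqref{eq:taylor} and monotone convergence for the second. This gives $A_d(f)\to A_\infty(f)\in[-\infty,\infty)$.

For the converse, let $f_\varepsilon(x):=\int f(x+y)\eta_\varepsilon(y)\,dy$, where $\eta_\varepsilon$ is a smooth probability density supported in $(0,\varepsilon)$. The function $f_\varepsilon$ inherits the hypothesis, and its derivatives are polynomially bounded on $[b,\infty)$ for each $b>0$. By Taylor's formula and \eqref{eq:moments},
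\[
0\le\Delta_d\bigl(f_\varepsilon(b+c\,\cdot)\bigr)
=\frac{c^3}{6}\left(\frac1{d^2}-\frac1{(d+1)^2}\right)f_\varepsilon'''(b)+O(c^4)
\qquad(c\downarrow0).
\]
Thus $f_\varepsilon'''\ge0$. Letting $\varepsilon\to0$ shows that $f'''$ is a nonnegative distribution. Since $f$ is continuous, it is $3$-convex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rect}]
If $f$ is also concave, then $f''$ increases to a finite limit $f''(\infty)\le0$. Substituting $P^+=P^--a/(2M)$ in \eqref{eq:general} gives
\[
\Delta_{d,a}(f)=-\frac a{2M}f''(\infty)+\int_0^\infty P^-(t)\,df''(t).
\]
Both terms are nonnegative. Since $a>0$ and $P^->0$, they vanish together only if $f''\equiv0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:size}}
\label{sec:size}

In this section $a=0$.

\subsection{The Bessel limit}

By \eqref{eq:K},
\[
N^3K_d(z/N)=z^4\sum_{k=1}^d\int_{-1}^1\frac{w(u)}{(k+u)^5}\,\chi_k\!\left(\frac z{k+u}\right)^2du .
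\]
The summands are positive and do not depend on $d$, so the sequence increases strictly.

To find its limit we use $K_d=P^-$. The mean spectral law in dimension $d$ has density $x\mapsto\rho_d(xd)$. Hence
\begin{equation}
N^3K_d(z/N)=\frac12\int_0^z(z-y)^2
\left\{\rho_{d+1}\!\left(\frac{y(d+1)}N\right)-\rho_d\!\left(\frac{yd}N\right)\right\}dy .
\label{eq:hard}
\end{equation}
Define
\[
\omega(h,y):=e^{-hy/2}\sum_{j=0}^\infty\frac{(-y)^j}{j!\,(j+1)!}\prod_{l=1}^j(1-lh),
\qquad
\Theta(h,y):=1-\int_0^y\omega(h,\tau)^2\,d\tau .
\]
The product is at most $j!\,(1+|h|)^j$ in modulus, so $\omega$ and $\Theta$ are entire in $(h,y)$. The series for $L^{(1)}_{d-1}$ gives $\chi_d(y/d)=d\cdot\omega(1/d,y)$. Since $\rho_d(0)=d$ and $\rho_d'=-\chi_d^2$, it follows that
\[
\rho_d(xd)=d\cdot\Theta(1/d,\,xd^2).
\]
The expression in braces in \eqref{eq:hard} is therefore
\[
\int_d^{d+1}\frac{\partial}{\partial\nu}\left[\nu\,\Theta\!\left(\frac1\nu,\frac{\nu^2y}N\right)\right]d\nu .
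\]
As $d\to\infty$, it converges to $\Theta(0,y)+2y\,\partial_y\Theta(0,y)$, uniformly for $0\le y\le z$.

In the rest of this paragraph, Bessel functions are evaluated at $2\sqrt y$ and primes denote derivatives in $y$. We have
\[
\omega(0,y)=J_1/\sqrt y,\qquad (\sqrt y\,J_1)'=J_0,\qquad (J_0)'=-J_1/\sqrt y .
\]
These relations give $\Theta(0,y)=J_0^2+J_1^2$, so the limit above is $J_0^2-J_1^2$. They also give $\mathcal K''=\sqrt y\,J_0J_1$ and $\mathcal K'''=J_0^2-J_1^2$. Since $\mathcal K$, $\mathcal K'$, and $\mathcal K''$ vanish at zero, the right side of \eqref{eq:hard} tends to $\mathcal K(z)$.

It remains to bound $\mathcal K$. For $x>0$ we have $|J_1(x)|\le\min\{x/2,1/\sqrt2\}$ \cite[\S10.14]{DLMF}. For $x>1$ we have $J_1(x)^2<2/(\pi\sqrt{x^2-1})$ \cite[\S13.74]{Watson}. Using the first bound for $x\le2$ and the second for $x\ge2$ gives $xJ_1(x)^2\le1$ for all $x>0$. Hence
\[
yJ_1(2\sqrt y)^2\le\min\{y^2,\tfrac12\sqrt y\},
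\qquad
\mathcal K(z)\le\tfrac16\min\{z^3,z^{3/2}\}.
\]
Together with $K_d(t)<N^{-3}\mathcal K(Nt)$, this proves \eqref{eq:K-bound}.

\subsection{Proof of (\ref{eq:limit})}

Let $n\ge0$ be an integer, and let $\Cat_n=A_\infty(x^n)$ be the $n$th Catalan number. We have $Q_k(n+3)\sim\Cat_{n+3}k^{n+4}$ and $\int_{-1}^1 w=1/12$. Formula \eqref{eq:K-mellin} with $s=n+3$ therefore gives
\[
\lim_{d\to\infty}d^3\int_0^\infty t^nK_d(t)\,dt
=\frac{(n+4)\Cat_{n+3}}{12(2n+5)}
=\frac{\Cat_{n+2}}6
=\frac1{12\pi}\int_0^4t^{n+3/2}\sqrt{4-t}\,dt .
\]
By the method of moments, the same convergence holds with $t^n$ replaced by any continuous function of polynomial growth on $[0,\infty)$.

Let $\psi_\delta\colon[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,\delta/2]$ and to $1$ on $[\delta,\infty)$. The convergence applies to $\psi_\delta f'''$. By \eqref{eq:K-bound}, the omitted part satisfies
\[
0\le d^3\int_0^\infty K_d\,(1-\psi_\delta)f'''\,dt\le\frac16\int_0^\delta t^{3/2}f'''(t)\,dt .
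\]
If the integral in \eqref{eq:limit} is finite, the right side tends to zero with $\delta$, and \eqref{eq:limit} follows. If it is infinite, the left inequality and Fatou's lemma as $\delta\to0$ give $\liminf_d d^3\Delta_d(f)=\infty$. \qed

\section{Proof of Corollary~\ref{cor:level}}
\label{sec:cor}

Put $\overline K_d:=\sum_{k\ge d}K_k>0$. For admissible $3$-convex $f$, summing \eqref{eq:main} gives
\begin{equation}
A_d(f)-A_\infty(f)=\int_0^\infty\overline K_d(t)\,df''(t).
\label{eq:summed}
\end{equation}
With $f=x^3$, this and \eqref{eq:moments} show that $6d^2\overline K_d$ is a probability density on $(0,\infty)$.

If $f'''$ is continuous and bounded, then $f+cx^3$ is admissible and $3$-convex for large $c$. So \eqref{eq:summed} holds for $f$ by linearity, and the mean value theorem for integrals gives (i).

For (ii), the inequality $2\sqrt{k(k+1)}<2k+1$ gives, as in \cite{AP},
\[
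\sum_{k\ge d}\frac1{k^{3/2}(k+1)^{3/2}}<\frac12\sum_{k\ge d}\left(\frac1{k^2}-\frac1{(k+1)^2}\right)=\frac1{2d^2}.
\]
Hence $\overline K_d(t)<t^{3/2}/(12d^2)$ by \eqref{eq:K-bound}, and \eqref{eq:level} follows from \eqref{eq:summed}.

Finally, summing \eqref{eq:limit} shows that $d^2(A_d(f)-A_\infty(f))$ tends to one half of the right side of \eqref{eq:limit}, finite or not. This proves (iii). \qed

\section{Proof of Theorem~\ref{thm:gue}}
\label{sec:gue}

We first compare the densities in consecutive dimensions. We then prove that the operator generating the genus expansion sends functions with a nonnegative fourth derivative to nonnegative functions. The theorem follows by combining the two facts.

\subsection{Proof of Proposition~\ref{prop:density}}

Let $\phi_k(x):=(k!\sqrt{2\pi})^{-1/2}\mathrm{He}_k(x)e^{-x^2/4}$ be the orthonormal Hermite functions. They satisfy
\begin{equation}
\phi_d'=-\frac x2\phi_d+\sqrt d\,\phi_{d-1},\quad
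\phi_{d-1}'=\frac x2\phi_{d-1}-\sqrt d\,\phi_d,\quad
\phi_d''=-\left(d+\frac12-\frac{x^2}4\right)\phi_d .
\label{eq:hermite}
\end{equation}
With $E_d:=\sum_{k<d}\phi_k^2>0$, we have $p_d(t)=d^{-1/2}E_d(t\sqrt d)$. The Christoffel--Darboux formula $E_d=\sqrt d\,(\phi_d'\phi_{d-1}-\phi_{d-1}'\phi_d)$ and \eqref{eq:hermite} give
\begin{equation}
E_d=(\phi_d')^2+\left(d-\frac{x^2}4\right)\phi_d^2,
\qquad
E_d'=-\phi_d\phi_d'-\frac x2\phi_d^2=-\sqrt d\,\phi_d\phi_{d-1}.
\label{eq:E}
\end{equation}
The densities are even, so we may assume $t\ge0$.

\medskip
\emph{Step 1: $0\le t\le2$.}
We interpolate between the two dimensions. For $\nu=d+r$ with $0\le r\le1$, put $x=t\sqrt\nu$, and write $\phi=\phi_d(x)$ and $\phi'=\phi_d'(x)$. Define
\[
U:=(\phi')^2,\qquad V:=\left(\nu-\frac{x^2}4\right)\phi^2,\qquad
F:=U+V=E_d(x)+r\phi^2,\qquad R:=\phi^2,
\]
all regarded as functions of $\nu$. Then $F(d)=E_d(t\sqrt d)$ and $F(d+1)=E_{d+1}(t\sqrt{d+1})$. We must show that $\nu^{-5/2}F$ is smaller at $d+1$ than at $d$.

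Since $t\le2$, we have $V\ge0$. Consequently
\begin{equation}
F>0,\qquad (\phi')^2\le F,\qquad r\phi^2\le F .
\label{eq:F-bounds}
\end{equation}
Let a dot denote the derivative in $\nu$ at fixed $t$. From \eqref{eq:hermite} and \eqref{eq:E},
\[
\dot R=\frac{t}{\sqrt\nu}\,\phi\phi',\qquad
\dot F=\frac V\nu+\left(r-\frac12\right)\dot R,\qquad
\nu\ddot R=-\frac{\dot R}2+\frac{t^2}2\left\{U-V+\left(r-\frac12\right)\phi^2\right\}.
\]
To remove the term with $\dot R$ from $\dot F$, set
\[
\widetilde F:=F+\tfrac12r(1-r)\dot R .
\]
This function agrees with $F$ at both endpoints. By \eqref{eq:F-bounds} and $t/\sqrt\nu\le2$,
\begin{equation}
|\widetilde F-F|\le\sqrt r\,(1-r)F\le\frac{2}{3\sqrt3}F<\frac25F .
\label{eq:corrector}
\end{equation}
With $\kappa:=t^2r(1-r)/4\in[0,1/4]$, differentiation gives
\[
\nu\,\dot{\widetilde F}=\bigl\{\kappa U+(1-\kappa)V\bigr\}+\kappa\left(r-\frac12\right)\phi^2-\frac12(\widetilde F-F).
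\]
The first term is at most $F$. The second is at most $(1-r)(r-\frac12)_+F\le F/16$, by \eqref{eq:F-bounds}. The third is at most $F/5$, by \eqref{eq:corrector}. Since \eqref{eq:corrector} also gives $0<F<\frac53\widetilde F$, we conclude that
\[
\nu\,\dot{\widetilde F}\le\frac{101}{80}F<\frac{101}{48}\widetilde F<\frac52\widetilde F .
\]
Thus $\nu^{-5/2}\widetilde F$ decreases strictly on $[d,d+1]$, which proves the claim for $t\le2$.

\medskip
\emph{Step 2: $t\ge2$.}
By Step 1, it suffices to show that $p_{d+1}/p_d$ is nonincreasing on $[2,\infty)$. All zeros of $\mathrm{He}_d$ and $\mathrm{He}_{d-1}$ are smaller than $2\sqrt d$. Hence, for $t\ge2$, we have $p_d'(t)<0$ by \eqref{eq:E}, and
\[
\theta(t):=\frac{\phi_d(t\sqrt d)}{\phi_{d-1}(t\sqrt d)}>0 .
\]
From \eqref{eq:hermite} and \eqref{eq:E},
\[
\frac{\theta'}{\theta}=d\left(\theta+\frac1\theta-t\right),
\qquad
y_d:=-\frac{p_d''}{p_d'}=d\left(\theta-\frac1\theta\right).
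\]
Therefore $y_d'=\Phi(d,t,y_d)$, where
\[
\Phi(\nu,t,y):=Y^2-t\nu Y,\qquad Y:=\sqrt{y^2+4\nu^2}.
\]
For $t>2$ and $\nu>0$, the inequality between the arithmetic and geometric means gives
\[
\partial_\nu\Phi=8\nu-t\left(Y+\frac{4\nu^2}Y\right)\le4\nu(2-t)<0 .
\]

As $t\to\infty$ we have $y_d(t)/t\to d$, so $y_{d+1}-y_d$ is eventually positive. Suppose it had a zero in $(2,\infty)$. At the largest such zero its derivative would be nonnegative, contradicting $\partial_\nu\Phi<0$. Thus $y_{d+1}>y_d$ on $(2,\infty)$, which means that $\lambda:=p_{d+1}'/p_d'$ is decreasing there. It follows that
\[
p_{d+1}(t)=\int_t^\infty\lambda(\tau)\,|p_d'(\tau)|\,d\tau\le\lambda(t)\,p_d(t),
\]
and hence $(p_{d+1}/p_d)'=p_d'\,(\lambda p_d-p_{d+1})/p_d^2\le0$. \qed

\subsection{A maximum principle}

We use two known facts \cite[Propositions~2.2 and~2.4]{HT}. First, as shown in \cite{GT},
\begin{equation}
d^{-2}p_d'''+(4-t^2)p_d'+tp_d=0 .
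\label{eq:ode}
\end{equation}
Second, for each smooth $f$ on $\mathbb R$ there is a unique smooth $g$ on $\mathbb R$ such that
\begin{equation}
(t^2-4)g'+3tg=f-\beta_0(f).
\label{eq:stein}
\end{equation}
Following \cite{HT}, put $Tf:=g'''$.

For $t>2$ we have $g(t)=(t^2-4)^{-3/2}\int_2^t\sqrt{\tau^2-4}\,(f(\tau)-\beta_0(f))\,d\tau$, and a similar formula holds for $t<-2$. Together with \eqref{eq:stein}, this shows that $g$ and $Tf$ belong to $\mathcal F$ whenever $f$ does. Multiplying \eqref{eq:ode} by $g$ and integrating by parts gives $B_d(f)=\beta_0(f)+d^{-2}B_d(Tf)$. Iterating, and noting that $B_d(T^mf)$ is bounded in $d$, we obtain $\beta_j(f)=\beta_0(T^jf)$ and
\begin{equation}
r_{d,m}(f)=\frac1{d^{2m}}\int_{\mathbb R}T^mf(t)\,p_d(t)\,dt .
\label{eq:remainder}
\end{equation}

\begin{lemma}
\label{lem:max}
Let $k\ge1$ be an integer and let $h\in C^2(\mathbb R)$. If
\[
\mathcal L_kh:=(t^2-4)h''+(2k+3)th'+k(k+2)h\ge0\quad\text{on }\mathbb R,
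\]
then $h\ge0$ on $\mathbb R$.
\end{lemma}

\begin{proof}
Let $t_0$ minimize $h$ over $[-2,2]$. Whether $t_0$ is an interior point or an endpoint, we have $(t_0^2-4)h''(t_0)\le0$ and $t_0h'(t_0)\le0$. Hence $h(t_0)\ge0$.

On $(2,\infty)$, let $h_0$ be $(-1)^{k-1}$ times the derivative of order $k-1$ of $(t^2-4)^{-3/2}$. Leibniz's rule for $(t-2)^{-3/2}(t+2)^{-3/2}$ shows that $h_0>0$. It also shows that, as $t\downarrow2$, the functions $h_0$ and $-h_0'$ are asymptotic to positive multiples of $(t-2)^{-k-1/2}$ and $(t-2)^{-k-3/2}$, respectively.

For any smooth $g$,
\begin{equation}
\bigl((t^2-4)g'+3tg\bigr)^{(k)}=\mathcal L_k\,g^{(k-1)} .
\label{eq:commute}
\end{equation}
Taking $g=(t^2-4)^{-3/2}$ gives $\mathcal L_kh_0=0$. The function $\mathcal W:=(t^2-4)^{k+3/2}(h'h_0-hh_0')$ therefore satisfies
\[
\mathcal W'=(t^2-4)^{k+1/2}\,h_0\,\mathcal L_kh\ge0 .
\]
Its limit at $2$ is a positive multiple of $h(2)\ge0$, so $\mathcal W\ge0$. Thus $h/h_0$ is nondecreasing on $(2,\infty)$, and it tends to zero at $2$. Hence $h\ge0$ on $(2,\infty)$. The interval $(-\infty,-2)$ follows by reflection.
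\end{proof}

\subsection{Completion of the proof}

Let $f\in\mathcal F$ and $k\ge4$. By \eqref{eq:stein} and \eqref{eq:commute},
\[
\mathcal L_k\,(Tf)^{(k-4)}=f^{(k)} .
\]
Lemma~\ref{lem:max} now has two consequences. If $f^{(k)}$ is nonnegative and not identically zero, then so is $(Tf)^{(k-4)}$. If $f^{(k)}$ is a constant $c$, then $(Tf)^{(k-4)}=c/(k(k+2))$, as one sees by applying the lemma to the difference and to its negative.

Taking $k=4m,4m-4,\dots,4$ in turn, we obtain
\begin{equation}
f^{(4m)}\ge0,\ f^{(4m)}\not\equiv0
\quad\Longrightarrow\quad
T^mf\ge0,\ T^mf\not\equiv0,
\label{eq:T-positive}
\end{equation}
and
\begin{equation}
T^m\!\left(\frac{t^{4m}}{(4m)!}\right)=\prod_{j=1}^m\frac1{4j(4j+2)}=\frac1{4^m(2m+1)!}.
\label{eq:T-monomial}
\end{equation}

By \eqref{eq:remainder},
\[
d^{2m-2}r_{d,m}(f)=\int_{\mathbb R}T^mf(t)\,\frac{p_d(t)}{d^2}\,dt .
\]
The last assertion of (ii) follows from \eqref{eq:T-positive} and Proposition~\ref{prop:density}.

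To prove \eqref{eq:lagrange}, put
\[
c:=4^m(2m+1)!\,d^{2m}\,r_{d,m}(f),\qquad f_1:=f-\frac{c\,t^{4m}}{(4m)!}.
\]
Then $r_{d,m}(f_1)=0$ by \eqref{eq:remainder} and \eqref{eq:T-monomial}. If $f_1^{(4m)}=f^{(4m)}-c$ had no zero, it would have constant sign. Applying \eqref{eq:T-positive} to $f_1$ or to $-f_1$ would then give $r_{d,m}(f_1)\ne0$. Hence $f^{(4m)}(\xi)=c$ for some $\xi$, which completes the proof of (ii).

The case $m=1$ of (ii) gives (i) for $f\in\mathcal F$. For a general $f$ as in (i), convolve $f$ with smooth probability densities whose supports shrink to the origin. The resulting functions lie in $\mathcal F$, have nonnegative fourth derivatives, and converge to $f$ pointwise under a common polynomial bound. Dominated convergence gives $B_{d+1}(f)\le B_d(f)$. \qed

\end{document}
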